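# Sharp Bounds on the Loss of Partial Decode-and-Forward for Deterministic and Orthogonal Relay Channels with Non-Causal Channel State Information

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper studies the finite-alphabet Relay Channel (RC) with Channel State Information (CSI) known non-causally at the transmitter and the relay, but not at the receiver. Khosravi-Farsani and Marvasti gave a partial decode-and-forward rate for this channel and doubted its optimality for deterministic and orthogonal RCs. We determine how much it can lose. First, the capacity is found when the receiver's output is deterministic and the RC is semi-deterministic, orthogonal or degraded. Second, for every orthogonal RC and every RC with both outputs deterministic, the capacity is at most 4/3 times the supremum of the multi-letter extensions of their rate. The constant 4/3 is best possible in both classes. Third, we construct RCs with a noisy receiver, both orthogonal and semi-deterministic, whose capacities tend to infinity while their rate, and each fixed multi-letter extension of it, tends to zero.

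## I. INTRODUCTION

Gel'fand and Pinsker [1] found the capacity of a single-user channel whose transmitter knows the state non-causally. For the RC without state, partial decode-and-forward achieves the capacity of degraded [2], semi-deterministic [3] and orthogonal [4] channels. When the transmitter and the relay both know the state, decode-and-forward remains optimal for the degraded RC with causal CSI [5], and for the degraded Gaussian RC with non-causally known additive interference [6].

For general non-causal CSI at these two nodes, Khosravi-Farsani and Marvasti [7, Prop. 4] combined partial decode-and-forward with Gel'fand–Pinsker binning. They remarked that their rate appears to miss the capacity of deterministic and orthogonal RCs, but gave no example. They also suggested that a deterministic receiver gains nothing from CSI. Lapidoth and Wang [8] confirmed this for the semi-deterministic broadcast channel with private messages.

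Later capacity theorems for the RC concern other patterns of CSI or other channel classes. The state is known at the transmitter alone in [9], at the transmitter and the receiver in [10], and at the receiver alone in [11], where partial decode-and-forward is also suboptimal. A subclass of state-decoupled RCs is solved in [12]. The closest coding ideas to ours are the input description of [9] and the distributed decode-and-forward of [13], in which the transmitter selects the relay's input. We know of no earlier capacity formula for the deterministic RC in the setting of [7], and of no earlier determination of the loss of its rate.

In this paper, we first find the capacity $C$ of three classes of RCs with a deterministic receiver. We then compare $C$ with the rate $R_1$ of [7] and with the supremum $R_\infty$ of its multi-letter extensions. The worst-case ratios are as follows.

| Class of RCs | $\sup C/R_1$ | $\sup C/R_\infty$ |
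|---|---|---|
| Orthogonal or degraded, with a deterministic receiver | $4/3$ | $4/3$ |
| Both outputs deterministic | in $[4/3,\,2]$ | $4/3$ |
| Orthogonal | $\infty$ | $4/3$ |
| Semi-deterministic | $\infty$ | in $[4/3,\,2.62]$ |

The infinite entries come from a channel on which a zero-error code of length two has a rate exponentially larger than $R_1$. Philosof and Zamir [14] found a loss of single-letter binning for two transmitters that know independent states. In our example, both transmitting nodes know the whole state and there is only one message.

Section II contains the definitions and theorems. The proofs are in the Appendix.

## II. MAIN RESULTS

All alphabets are finite and logarithms are binary. The field with $q$ elements is $\mathbb F_q$. For a channel with state $S$ and receiver output $Y$, write

$$\Delta(A|B)=I(A;Y|B)-I(A;S|B),$$

and write $\Delta(A)$ when $B$ is constant. Then

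$$\Delta(A,B)=\Delta(B)+\Delta(A|B),\qquad \Delta(A|B)\le I(A;Y|B,S). \tag{1}$$

### A. The RC with CSI

*Definition:* An RC with CSI consists of an i.i.d. state with law $P_S$ and a memoryless channel $\mathbb P(y,y_r|x,x_r,s)$. The message $M$ is uniform and independent of $S^n$. The transmitter's input $X^n$ is a function of $(M,S^n)$, and the relay's input $X_{r,t}$ is a function of $(Y_r^{t-1},S^n)$. The receiver decodes from $Y^n$. The capacity $C$ is defined with vanishing average error probability.

*Definition:* The RC has a *deterministic receiver* if $Y$ is a function of $(X,X_r,S)$. It is *semi-deterministic* if $Y_r$ is such a function, and *deterministic* if both are. It is *orthogonal* if $X=(X',X'')$ and

$$\mathbb P(y,y_r|x,x_r,s)=\mathbb P(y|x',x_r,s)\,\mathbb P(y_r|x'',x_r,s).$$

It is *degraded* if $\mathbb P(y,y_r|x,x_r,s)=\mathbb P(y_r|x,x_r,s)\,\mathbb P(y|y_r,x_r,s)$.

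*Definition:* For a law of the form $P_SP_{X_rU_r|S}P_{XVU|U_rS}$, put $\rho=I(U;Y_r|U_r,S)$ and

$$T_1=\Delta(V,U,U_r),\qquad T_2=\rho+\Delta(V,U|U_r),\qquad T_3=\rho+\Delta(V|U,U_r). \tag{2}$$

The law is *admissible* if $\Delta(V,U|U_r)\ge0$ and $\Delta(V|U,U_r)\ge0$. The rate of [7, eq. (20)] is

$$R_1=\sup\min\{T_1,T_2,T_3\}, \tag{3}$$

where the supremum is over admissible laws. Let $kR_k$ be the value of (3) for the $k$-fold product channel, and let $R_\infty=\sup_kR_k$.

In [7] the two admissibility conditions are strict. If some law satisfies them strictly, time sharing with it shows that the supremum is unchanged. Otherwise, the strict version has no feasible law. Our upper bounds on $R_k$ do not use these conditions.

### B. The RC with a deterministic receiver

***Theorem 1:*** *Suppose that the RC has a deterministic receiver and is semi-deterministic, orthogonal or degraded. Then*

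$$C=\max_{P_{XX_r|S}}\min\{H(Y|S),\ I(X;Y,Y_r|X_r,S)\}, \tag{4}$$

*and giving the CSI to the receiver does not increase the capacity.*

*Proof:* See the Appendix. ∎

*Remark:* For a deterministic RC, the second term of (4) is $H(Y,Y_r|X_r,S)$. The code applies the single-user binning of [7, Sec. II.A] on top of a complete relay code. The index decoded by the relay then depends on the state, and the receiver need not recover it.

### C. The worst-case loss

The next theorem limits how much any code can gain over (3). Parts (c) and (d) hold although no capacity formula is available for those classes.

***Theorem 2:***

*(a) If the RC has a deterministic receiver and is orthogonal or degraded, then $C\le\frac43R_1$.*

*(b) If the RC is deterministic, then $C\le\frac43R_\infty$ and $C\le2R_1$.*

*(c) If the RC is orthogonal, then $C\le\frac43R_\infty$.*

*(d) If the RC is semi-deterministic, then $C\le\frac{3+\sqrt5}{2}R_\infty$.*

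*Proof:* See the Appendix. ∎

To see that 4/3 cannot be lowered, let $X',X'',X_r\in\mathbb F_q$, let $S$ be uniform on $\mathbb F_q$, and set

$$Y=(X',\ X_r+SX'),\qquad Y_r=X''. \tag{5}$$

This RC is deterministic and orthogonal. With $Y_r=(X',X'')$ instead, it is deterministic and degraded.

***Theorem 3:*** *For every prime power $q$, both versions of (5) satisfy*

$$C=2\log q,\qquad \tfrac32\log q\le R_1\le R_\infty\le\log q+\tfrac12\log(2q-1). \tag{6}$$

*Hence $C/R_\infty\to4/3$ as $q\to\infty$, and the constant $4/3$ is best possible in Theorem 2(a), (b) and (c).*

*Proof:* See the Appendix. ∎

*Remark:* Already for $q=2$, the capacity is 2 bits and no extension of (3) exceeds 1.793 bits. This proves the suboptimality suspected in [7] for the deterministic and orthogonal classes at once.

### D. The RC with a noisy receiver

In Theorem 2(c) and (d), $R_\infty$ cannot be replaced by any fixed $R_k$, whatever constant is used.

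***Theorem 4:*** *For every integer $\ell\ge3$ and every $\eta\in(0,1]$, there is an RC with constant $Y_r$, hence both orthogonal and semi-deterministic, such that for all $k\ge1$,*

$$C\ge\frac{\eta\ell}{2},\qquad R_k\le\eta\big(2\log(\ell+4)+9\big)+(k-1)\eta^2(\ell+5). \tag{7}$$

*In particular, if $\eta=\ell^{-2/3}$ and $\ell\to\infty$, then $C\to\infty$ while $R_k\to0$ for every fixed $k$.*

*Proof:* See the Appendix. ∎

*Remarks:*

1. For $\eta=1$, the theorem gives $C\ge\ell/2$ and $R_1=O(\log\ell)$.
2. In this example the relay helps only through its CSI. Adding a noiseless orthogonal link of rate $C_0$ from the transmitter to the relay raises the bound on $R_k$ by at most $C_0$, since $\rho\le kC_0$. The ratio therefore stays unbounded for every fixed $C_0$.

## III. CONCLUSION

For deterministic and for orthogonal RCs with non-causal CSI at the transmitter and the relay, the multi-letter extensions of the rate of [7] guarantee three quarters of the capacity, and no larger fraction. For deterministic RCs the capacity is (4). For orthogonal RCs with a noisy receiver, no extension of fixed order guarantees any positive fraction. The capacity with a noisy receiver, and the exact values of the two interval entries in the table, are not determined here.

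# APPENDIX

➢ ***Preliminaries:***

We repeatedly use the functional representation lemma [15, App. B]: any finite pair $(A,B)$ can be realized with $B$ a function of $(A,Z)$, where $Z$ is finite and independent of $A$.

***Lemma 1:*** *In bounding $T_1,T_2,T_3$ from above, one may assume that $X_r$ is a function of $(U_r,S)$.*

*Proof:* By the factorization of the law, $X_r$ can be realized as a function of $(U_r,S,Z)$, with $Z$ independent of $(S,U_r,U,V,X)$. Replace $U_r$ by $(U_r,Z)$. By independence, the subtracted mutual informations in (2) are unchanged and the others do not decrease. ∎

Call a pair $(\alpha,\beta)$ *attained* if some admissible law has $T_1\ge\alpha$ and $\min\{T_2,T_3\}\ge\beta$. The attained pairs form a convex set. Indeed, including in $U_r$ a time-sharing variable $\Theta$ independent of $S$ averages $T_2$, $T_3$ and both admissibility terms, while $T_1$ exceeds its average by $I(\Theta;Y)$.

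***Lemma 2:*** *If $a,b,c\ge0$ and both $(c,b)$ and $(a,a+b)$ are attained, then $R_1\ge\frac34\min\{c,a+b\}$.*

*Proof:* Let $\sigma=\min\{c,a+b\}$, which we may assume is positive. Put $b'=\min\{b,\sigma\}$ and $a'=\sigma-b'\le a$. Then $(\sigma,b')$ and $(a',\sigma)$ are attained. Mix them with weights $b'/\sigma$ and $a'/\sigma$. Both coordinates of the mixture equal $\sigma-a'b'/\sigma\ge3\sigma/4$. ∎

➢ ***Proof of Theorem 1:***

*Converse.* Give $S^n$ to the receiver. By Fano's inequality, $nR-o(n)\le I(M;Y^n|S^n)$. This is at most $\sum_tH(Y_t|S_t)$. Since $X_{r,t}$ is a function of $(Y_r^{t-1},S^n)$, it is also at most

$$I(M;Y^n,Y_r^n|S^n)\le\sum_{t=1}^n\big[H(Y_t,Y_{r,t}|X_{r,t},S_t)-H(Y_t,Y_{r,t}|X_t,X_{r,t},S_t)\big].$$

Both single-letter expressions are concave in $P_{XX_r|S}$, which gives (4) as an upper bound.

*Achievability with CSI at the receiver.* We use the partial decode-and-forward theorem [2], [15, Th. 16.3]. For an RC without state and any $P_{UXX_r}$, it gives codes at every rate below

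$$\min\{I(X,X_r;Y),\ I(U;Y_r|X_r)+I(X;Y|U,X_r)\}.$$

In these codes all decisions of the relay are correct with probability tending to one, and its input sequence is then a fixed function of the message.

Fix $P_{UXX_r|S}$. Apply this theorem to the RC whose inputs are the lists $(X_s)_{s\in\mathcal S}$ and $(X_{r,s})_{s\in\mathcal S}$, which uses the entries indexed by $S$, and whose outputs are $(Y,S)$ and $(Y_r,S)$. Take the triples $(U_s,X_s,X_{r,s})$ independent over $s$, with laws $P_{UXX_r|S=s}$. We obtain codes for an informed receiver at every rate

$$R<\min\{H(Y|S),\ I(U;Y_r|X_r,S)+H(Y|U,X_r,S)\}. \tag{A.1}$$

*Removing the receiver's CSI.* Let $y^n(m,s^n)$ be the output for message $m$ when the relay makes no error. It is well defined because the receiver is deterministic. Let $\epsilon_n\to0$ bound the probability that $Y^n\ne y^n(M,S^n)$ or the receiver errs. Let $\mathcal G(s^n)$ contain the messages $m$ for which this event has conditional probability at most $\sqrt{\epsilon_n}$ given $(m,s^n)$.

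Once $\epsilon_n<1$, the decoder maps $(y^n(m,s^n),s^n)$ to $m$ for every $m\in\mathcal G(s^n)$. These outputs are therefore distinct. By two uses of Markov's inequality, $|\mathcal G(S^n)|\ge2^{nR-1}$ with probability at least $1-2\sqrt{\epsilon_n}$.

Fix $R'<R$ and assign the sequences of $\mathcal Y^n$ independently and uniformly to $2^{nR'}$ bins. To send $m'$, the transmitter finds $m\in\mathcal G(s^n)$ with $y^n(m,s^n)$ in bin $m'$, and runs the old encoder on $m$. The relay operates as before. The receiver outputs the bin of $Y^n$. Averaged over the binning, the error probability is at most

$$3\sqrt{\epsilon_n}+\exp\big(-2^{n(R-R')-1}\big)\to0.$$

Thus (A.1) is achievable without CSI at the receiver.

*Evaluation.* The bound (A.1) becomes (4) with $U=Y_r$ for a semi-deterministic RC, and with $U=X$ for a degraded RC. For an orthogonal RC,

$$I(X;Y,Y_r|X_r,S)\le H(Y|X_r,S)+I(X'';Y_r|X_r,S), \tag{A.2}$$

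with equality if $X'$ and $X''$ are conditionally independent given $(X_r,S)$. Making them so changes neither the right side of (A.2) nor $H(Y|S)$. Hence (4) has a maximizer of this form, and we take $U=X''$. ∎

➢ ***Proof of Theorem 2:***

In each part we build two laws. In Law I the relay knows what is being sent to the receiver, and in Law II it does not. In both, $X_r$ is a function of $(U_r,S)$, so the required factorization holds.

For parts (a) and (b), fix a maximizer of (4), of the form just described if the RC is orthogonal. Put

$$a=H(Y|X_r,S),\qquad b=I(X;Y_r|Y,X_r,S),\qquad c=H(Y|S).$$

Then $C=\min\{c,a+b\}$. We realize this maximizer in two ways.

*Law I.* Draw $\tilde Y$ from $P_{Y|S}$. Realize $X_r$ as a function of $(\tilde Y,S,Z)$ and $X$ as a function of $(X_r,\tilde Y,S,U)$, where $Z$, $U$ and $(\tilde Y,S)$ are independent. The channel output is $Y=\tilde Y$. Take $U_r=(\tilde Y,Z)$ and $V$ constant. Both admissibility terms vanish, $T_1=H(Y)-I(Y;S)=c$, and

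$$\rho=H(Y_r|Y,X_r,S)-H(Y_r|X,X_r,S)=b.$$

So $(c,b)$ is attained.

*Law II.* Realize $X_r$ as a function of $(S,Z)$, with $Z$ independent of $S$. Draw $V$ from $P_{Y|X_rS}$. Realize $X$ as a function of $(X_r,V,S,U)$, with $U$ independent of $(S,Z,V)$. The output is $Y=V$. Take $U_r=Z$. Both admissibility terms equal $H(Y|Z,S)=a$, and $T_1=a+I(Z;Y)$. So $(a,a+\rho)$ is attained, where $\rho=I(U;Y_r|Z,S)$.

*Part (a).* If the RC is degraded, then $H(Y|Y_r,X_r,S)=H(Y|Y_r,X,X_r,S)=0$. Hence, in Law II,

$$\rho=I(U;Y,Y_r|Z,S)=I(U;Y_r|Y,Z,S)=b.$$

If the RC is orthogonal, take $U=(U',U'')$ with independent components. Let $X'$ be a function of $(X_r,V,S,U')$ and $X''$ a function of $(X_r,S,U'')$. Then $\rho=I(X'';Y_r|X_r,S)=b$, by equality in (A.2). In both cases Lemma 2 gives $R_1\ge\frac34C$.

*Part (b).* The two laws separately give $R_1\ge\max\{\min\{c,b\},a\}\ge C/2$.

For the other bound we use the strong functional representation lemma [16]. It states that any finite pair $(A,B)$ can be realized with $B$ a function of $(A,U)$, $U$ independent of $A$, and

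$$H(B|U)\le I(A;B)+\log(I(A;B)+1)+4.$$

We may take $U$ finite by identifying it with the function it selects.

Use the i.i.d. maximizer on the $k$-fold product. Law I attains $(kc,kb)$. In Law II, apply the lemma to the conditional law of $(Y^k,Y_r^k)$ for each value of $(X_r^k,S^k)$, and let $U$ be the collection of the resulting variables, taken independent. Generate the desired $Y_r^k$ from $(V,U,X_r^k,S^k)$, and let $X^k$ be an input that produces the pair $(V,Y_r^k)$. Such an input exists because the RC is deterministic and the pair has positive conditional probability. Then

$$\rho=H(Y_r^k|Z,S^k)-H(Y_r^k|U,Z,S^k)\ge kb-\log(k\log|\mathcal Y|+1)-4.$$

Let $b_k$ be the positive part of the right side. Both $(kc,b_k)$ and $(ka,ka+b_k)$ are attained. Lemma 2 gives $R_k\ge\frac34C-O((\log k)/k)$.

*Part (c).* Take any code of length $n$. Let $c_0(x_r,s)$ be the capacity of the channel $\mathbb P(y_r|x'',x_r,s)$ with input $x''$, and now put

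$$c=I(M;Y^n),\qquad b=\sum_{t=1}^n\mathbb E\,c_0(X_{r,t},S_t).$$

Since $X_r^n$ is a function of $(Y_r^n,S^n)$,

$$I(M;X_r^n,S^n)\le I(M;Y_r^n|S^n)\le\sum_tI(X''_t;Y_{r,t}|X_{r,t},S_t)\le b. \tag{A.3}$$

By orthogonality, the law of $Y^n$ given $(M,S^n,X_r^n)$ is $\prod_t\mathbb P(y_t|x'_t,x_{r,t},s_t)$.

On the $n$-fold product, give $(M,S^n,X_r^n)$ its law under the code, and compute $X'^n$ with the code's encoder. Then $(M,S^n,X_r^n,Y^n)$ has the same law as under the code. Let $X''_t$ be a function of $(X_{r,t},S_t,U_t)$ with the input law that achieves $c_0(X_{r,t},S_t)$, where $U=(U_1,\dots,U_n)$ consists of fresh independent variables. Then $U$ does not affect $Y^n$, and $\rho=b$ in both laws below.

For Law I, realize $X_r^n$ as a function of $(M,S^n,Z)$, and take $U_r=(M,Z)$ and $V$ constant. Both admissibility terms vanish and $T_1=I(M,Z;Y^n)\ge c$. So $(c,b)$ is attained. If $c\le b$, this already gives $nR_n\ge c$.

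For Law II, realize $X_r^n$ as a function of $(S^n,Z)$, and then draw $M$ from its conditional law given $(X_r^n,S^n)$. Take $U_r=Z$ and $V=M$. Both admissibility terms equal

$$H(M|Z,S^n)-H(M|Z,Y^n)\ge H(M|X_r^n,S^n)-H(M|Y^n)\ge c-b, \tag{A.4}$$

by (A.3). The term $T_1$ is no smaller, since $\Delta(Z)\ge0$. If $c>b$, then $(c-b,c)$ is attained, and Lemma 2 applies with $a=c-b$.

In either case, $R_n\ge\frac3{4n}I(M;Y^n)$. Fano's inequality now gives $R_\infty\ge\frac34C$.

*Part (d).* Take any code, and put $c=I(M;Y^n)$ and $b=\sum_tH(Y_{r,t}|X_{r,t},S_t)$. We may assume $c>0$. Here $X_r^n$ is a function of $(M,S^n)$, and $I(M;X_r^n,S^n)\le H(Y_r^n|S^n)\le b$. Use the two laws of part (c), with $U$ constant and all of $X^n$ computed by the encoder. They attain $(c,0)$ and, if $c>b$, also $(c-b,c-b)$.

For a third law, make the triples $(S_t,X_{r,t},X_t)$ independent over $t$, with their marginals under the code. Realize $X_r^n$ as a function of $(S^n,U_r)$ and $X^n$ as a function of $(X_r^n,S^n,U)$, with $U_r,U,S^n$ independent. Take $V$ constant. This law is admissible and attains $(0,b)$. Mixing it with $(c,0)$, we get

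$$nR_n\ge\max\Big\{c-b,\ \frac{bc}{b+c}\Big\}\ge\frac{3-\sqrt5}{2}\,c.$$

The last step holds because the first term decreases in $b$, the second increases, and they meet at $b=c(\sqrt5-1)/2$. Fano's inequality completes the proof. ∎

➢ ***Proof of Theorem 3:***

Clearly $C\le\log|\mathcal Y|=2\log q$. To deliver $(m'_t,m''_t)\in\mathbb F_q^2$ at time $t\ge2$, the transmitter sends $X''_{t-1}=m''_t-S_tm'_t$ and $X'_t=m'_t$. The relay sends $X_{r,t}=X''_{t-1}$. Then $Y_t=(m'_t,m''_t)$, so $C=2\log q$. The lower bound on $R_1$ follows from Theorem 2(a).

For the upper bound, consider the $k$-fold product and omit the superscripts $k$. Put $L=k\log q$, $W=U_r$ and $Y=(Y',Y'')$. By Lemma 1, assume that $X_r=x_r(W,S)$. Given $(W,S)$, the variables $X'$ and $Y$ determine each other. By (1), for either version of the channel,

$$T_1\le\Delta(W)+H(Y|W,S),$$

$$T_3\le I(U;X',X''|W,S)+H(Y|U,W,S)\le L+H(Y|W,S).$$

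Also, since $H(Y)\le2L$ and $H(S)=L$,

$$\Delta(W)=H(Y)-H(S)+H(S|W,Y)-H(Y|W,S)\le L+H(S|W,Y)-H(Y|W,S).$$

Adding these bounds gives

$$T_1+T_3\le2L+H(Y|W,S)+H(S|W,Y). \tag{A.5}$$

We bound the last two terms by counting intersections of lines, as in Córdoba's argument for planar Kakeya sets [17]. Let $\tilde S$ be a conditionally independent copy of $S$ given $(W,Y)$. Then

$$H(Y|W,S)+H(S|W,Y)=H(Y,\tilde S|W,S). \tag{A.6}$$

The equation $Y''_t=x_{r,t}(W,S)+S_tY'_t$ also holds with $\tilde S$ in place of $S$. Therefore

$$(\tilde S_t-S_t)Y'_t=x_{r,t}(W,S)-x_{r,t}(W,\tilde S).$$

Given $(w,s,\tilde s)$, this fixes $Y'_t$ wherever $\tilde s_t\ne s_t$, and $Y'$ then fixes $Y$. For each $(w,s)$, the number of possible pairs $(y,\tilde s)$ is thus at most

$$\sum_{\tilde s\in\mathbb F_q^k}q^{|\{t:\ \tilde s_t=s_t\}|}=(2q-1)^k.$$

By (A.5) and (A.6), $\min\{T_1,T_3\}\le k\log q+\frac k2\log(2q-1)$. ∎

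➢ ***Proof of Theorem 4:***

Steps 1–4 treat $\eta=1$ and $k=1$. Step 5 gives the general case.

*Step 1: The channel.* Put

$$q=2^\ell,\qquad Q=2q^2,\qquad d=\ell^2+8\ell+5,\qquad \nu=2d+2.$$

Let $\mathcal X\subset\mathbb F_Q$ have $q$ elements. Let $S$ be uniform on a set $\mathcal S$ of $2^d$ elements, and let $\mathcal X_r=\{1,2\}\times\mathcal S$. Let $\mathcal A$ be the set of the $Q^4$ matrices of size $2\times2$ over $\mathbb F_Q$.

Given a table $A:\mathcal S\times\mathcal S\times\mathcal X\to\mathcal A$, to be chosen in Step 3, define

$$B(x,(1,s'),s)=A(s,s',x),\qquad B(x,(2,s'),s)=A(s',s,x)^{\mathsf T}+\begin{pmatrix}x&0\\0&0\end{pmatrix}.$$

Write $v(z)=(1,z)^{\mathsf T}$. The relay's output is constant, and

$$Y=\big(N,\ B(X,X_r,S)\,v(N)\big), \tag{A.7}$$

where the noise $N$ is uniform on $\mathbb F_Q$ and independent of the inputs and the state.

*Step 2: A code of length two.* The transmitter sends $x$ twice. The relay sends $(1,S_2)$ and then $(2,S_1)$. The two matrices used by the channel satisfy $B_2=B_1^{\mathsf T}+\operatorname{diag}(x,0)$. The receiver computes

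$$v(N_1)^{\mathsf T}\big[B_2v(N_2)\big]-v(N_2)^{\mathsf T}\big[B_1v(N_1)\big]=x.$$

This is the bilinear identity behind Blom's key agreement [18]. Hence $C\ge\ell/2$ for every table.

*Step 3: The table.* Call a pair $(x_r,s)$ *bad* for a set $\mathcal H\subset\mathcal A$ if $B(x,x_r,s)\in\mathcal H$ for at least $\nu$ inputs $x$. We claim that there is a table for which every $\mathcal H$ with $|\mathcal H|\le|\mathcal A|/(2q)$ has fewer than $2Q^4$ bad pairs.

Choose the entries independently and uniformly. For a fixed $\tau\in\{1,2\}$, the matrices $B(x,(\tau,s'),s)$ are independent and uniform. Fix $\mathcal H$. Each of the $2^{2d}$ pairs $((\tau,s'),s)$ is bad with probability at most $\binom q\nu(2q)^{-\nu}\le2^{-\nu}$, independently of the others. The probability that at least $Q^4$ of them are bad is at most

$$(2^{2d}2^{-\nu})^{Q^4}=4^{-Q^4}.$$

There are two values of $\tau$ and at most $2^{Q^4}$ sets $\mathcal H$. Since $2\cdot2^{Q^4}4^{-Q^4}<1$, the required table exists. Fix one.

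*Step 4: The single-letter bound.* Put $W=U_r$ and $K=(U,V)$. By Lemma 1, assume that $X_r=x_r(W,S)$. We show that

$$\Delta(K|W)\le\log\nu+3+\frac{I(W;S)+1}{\ell}. \tag{A.8}$$

Condition everything on $W=w$. Let $p$ be the resulting law of $S$, and abbreviate $B(x,s)=B(x,x_r(w,s),s)$. For $G\in\mathcal A$, define

$$\mu(G)=\sum_sp(s)\,|\{x:B(x,s)=G\}|,\qquad \mathcal H=\{G:\mu(G)>Q/|\mathcal A|\}.$$

The total mass of $\mu$ is $q$, so $|\mathcal H|\le|\mathcal A|/(2q)$. Let $\mathcal S_0$ be the set of states $s$ for which $(x_r(w,s),s)$ is bad for $\mathcal H$. By Step 3, $|\mathcal S_0|<2Q^4=2^{d-\ell^2}$. Hence

$$H(S|W=w)\le1+d-\ell^2p(\mathcal S_0). \tag{A.9}$$

Set $J=0$ if $S\in\mathcal S_0$. Otherwise, set $J=1$ if $B(X,S)\in\mathcal H$, and $J=2$ if not. Since $J$ is a function of $(X,S)$, conditioning on it leaves $N$ uniform and independent of $(K,X,S)$. Moreover,

$$\Delta(K)\le I(K;Y,J)-I(K;S,J)+H(J)\le\Delta(K|J)+\log3. \tag{A.10}$$

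By (1) and data processing, $\Delta(K|J=j)\le H(X|S,J=j)$. Therefore

$$\Delta(K|J=0)\le\ell,\qquad \Delta(K|J=1)\le\log\nu. \tag{A.11}$$

It remains to treat $J=2$. Suppose that this event has probability $\pi>0$. Fix a value $\kappa$ of $K$, and let $P$ be the law conditioned on $K=\kappa$ and $J=2$. Define

$$\varphi(y)=\sqrt{|\mathcal Y|\,P_Y(y)},\qquad \bar\varphi(G)=\frac1Q\sum_{z\in\mathbb F_Q}\varphi\big(z,Gv(z)\big).$$

Under the uniform law on $\mathcal Y=\mathbb F_Q^3$, the mean of $\varphi^2$ is 1, so the mean $\theta$ of $\varphi$ is at most 1. For uniform $G$, the vectors $Gv(z)$ are uniform and pairwise independent. As in the leftover hash lemma [19], it follows that $\bar\varphi(G)$ has mean $\theta$ and

$$\frac1{|\mathcal A|}\sum_G(\bar\varphi(G)-\theta)^2=\frac1{Q^2}\sum_z\operatorname{Var}\varphi\big(z,Gv(z)\big)\le\frac1Q.$$

Put

$$\Phi(s)=2+2\sum_{x:\ B(x,s)\notin\mathcal H}\big(\bar\varphi(B(x,s))-\theta\big)^2.$$

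Because $\mu\le Q/|\mathcal A|$ outside $\mathcal H$, we have $\sum_sp(s)\Phi(s)\le4$. On the event $J=2$, we also have $\bar\varphi(B(X,S))^2\le\Phi(S)$. Applying Jensen's inequality first over $N$ and then over $S$ gives

$$\begin{aligned}
\log|\mathcal Y|-H_P(Y)&=2\,\mathbb E_P\log\varphi(Y)\le2\,\mathbb E_P\log\bar\varphi(B(X,S))\\
&\le\mathbb E_P\log\Phi(S)\le D(P_S\|p)+\log\sum_sp(s)\Phi(s)\le D(P_S\|p)+2.
\end{aligned}$$

Average over $\kappa$ given $J=2$. The left side becomes at least $I(K;Y|J=2)$. The divergence becomes $I(K;S|J=2)+D(P_{S|J=2}\|p)$, and the last term is at most $\log(1/\pi)$. Thus

$$\Delta(K|J=2)\le2+\log(1/\pi). \tag{A.12}$$

Since $\log\nu\ge2$ and $\log3+\pi\log(1/\pi)<3$, the bounds (A.10)–(A.12) give

$$\Delta(K|W=w)\le\log\nu+3+\ell\,p(\mathcal S_0).$$

Substituting (A.9) and averaging over $w$ proves (A.8).

Next, $N$ is independent of $(K,W)$, so

$$\Delta(K,W)\le2\log Q-I(W;S)=4\ell+2-I(W;S).$$

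Combining this with (A.8), and using $\ell\ge3$ and $\nu\le2(\ell+4)^2$, we obtain

$$\Delta(K|W)+\frac1\ell\Delta(K,W)\le\log\nu+8\le\gamma,\qquad \gamma=2\log(\ell+4)+9. \tag{A.13}$$

As $\rho=0$, the left side is $T_2+T_1/\ell$. Hence $R_1\le\gamma$.

*Step 5: General $\eta$ and $k$.* Add an idle state of probability $1-\eta$, in which the output is a new idle symbol. Otherwise the channel is as above. All three nodes know which slots are active. Using the code of Step 2 on consecutive pairs of active slots gives $C\ge\eta\ell/2$, by the law of large numbers.

Consider any law on the $k$-fold product, reduced by Lemma 1. The set $\Pi$ of active slots is a function of $S^k$ and also a function of $Y^k$. Conditioning on $\Pi$ therefore leaves every $\Delta$ unchanged, and

$$T_2+\frac1\ell T_1=\Delta(K|W,\Pi)+\frac1\ell\Delta(K,W|\Pi).$$

We bound the right side for each value of $\Pi$.

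- If $\Pi$ is empty, it is zero.
- If $|\Pi|=1$, the active state is uniform and the relay's input is a function of that state and $W$. So (A.13) bounds it by $\gamma$.
- If $|\Pi|=j\ge2$, the first term is at most $j\ell$ by (1), and the second is at most $j(4\ell+2)/\ell$. The total is at most $j(\ell+5)\le j(j-1)(\ell+5)$.

Finally, $\Pr\{|\Pi|=1\}\le k\eta$ and $\mathbb E\big[|\Pi|(|\Pi|-1)\big]=k(k-1)\eta^2$. Therefore

$$\Big(1+\frac1\ell\Big)\min\{T_1,T_2\}\le k\eta\gamma+k(k-1)\eta^2(\ell+5).$$

Dividing by $k$ proves (7). ∎
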